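# Guaranteed Improvement of Generalization Performance Using a Data-Driven Regularization Strength

Claude

*Autonomous unpublished manuscript*

The strength of a regularization term must be chosen from the training data, and the randomness of this choice can cost more than regularization gains. We ask when a data-driven strength is nevertheless certain to help. For regular learning machines, with a general loss and regularizer and without assuming that the model is true, we characterize the improvements that any rule can guarantee to leading order. They are the weights of a Hardy inequality along the natural gradient flow of the regularizer. The resulting strength differs from the plug-in value targeted by the network information criterion (NIC), which can be harmful in arbitrarily large networks. For least squares with a penalty on the network output, our strength has a closed form in which a determinant replaces the trace of NIC. Under gaussian noise, we prove that it lowers the expected prediction error at the training inputs for every sample size and every target function. The network may have any depth and activation function and may be singular. It needs only a linear output layer and three effective parameters. For a model with a regular point, no rule can improve the guaranteed gain by a constant factor.

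## 1 Introduction

A learning method that reaches the minimum of the training error also fits the noise. Park, Murata, and Amari (2004) met this problem in natural gradient learning (Amari, 1998) and answered it with a regularization term. They derived a formula for the best fixed strength and showed that a version of the network information criterion (NIC; Murata, Yoshizawa, & Amari, 1994) estimates it with error $O_p(n^{-1/2})$ from $n$ examples. They concluded that the tuned network has the minimum expected generalization error.

The last step does not follow. The benefit of regularization is of order $n^{-2}$. An error of order $n^{-1/2}$ in the strength is correlated with the error in the weights, and it contributes at the same order. The question behind their work thus remains: can the strength be chosen from the data so that generalization improves whatever the target is, and by how much?

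For linear models, this question goes back to Hoerl and Kennard (1970). The estimator of James and Stein (1961) answers it for orthonormal inputs, and Bock (1975) and Casella (1980) gave eigenvalue conditions for particular families of rules. Exact improvements on least squares are also known for convex polyhedral cones (Sengupta & Sen, 1991; Amirdjanova & Woodroofe, 2004). Kuriki and Takemura (2000) improved on the raw observation by shrinking it toward a smooth convex set, using the volume element along normal rays. Brown (1971) and Komaki (2006) related the existence of improvements to potential theory, but their improved procedures need not lie on a given regularization path. More recent studies of tuning concern optimism (Tibshirani & Rosset, 2019), oracle inequalities with remainder terms (Bellec & Zhang, 2021), and limit distributions (Dæhlen, Hjort, & Hobæk Haff, 2026).

Neural networks fall outside the exact results. Their outputs form a curved, nonconvex, singular set, and the fitted output can jump as the data vary. Stein's identity then fails (Hansen & Sokol, 2014).

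In this letter, we first solve the tuning problem to order $n^{-2}$, over all data-driven rules (theorems 1 and 2). The solution suggests a new rule for neural networks. Our main result (theorem 3) is that this rule improves on least squares exactly, with no asymptotics and no regularity assumption. It extends the James–Stein theorem from linear subspaces to arbitrary closed cones, which to our knowledge is new. Section 4 gives examples, including an exact guarantee for ordinary weight decay in three-layer linear networks.

## 2 Theory of Learning with a Data-Driven Strength

**2.1 Stochastic Setting.** Let $z_1,\dots,z_n$ be independent examples from a minimal exponential family
$$p(z;\xi)=\exp\{\xi\cdot T(z)-\Psi(\xi)\},$$
where $\xi$ ranges over an open subset of $\mathbb R^N$. We call $\xi$ the environment. Let $\eta$ and $\Sigma=\partial\eta/\partial\xi$ be the mean and covariance of $T$, and let $\hat\eta$ be its sample mean.

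The learning machine has a parameter $\theta\in\Theta\subset\mathbb R^m$. Up to a term free of $\theta$, its loss is $d(z,\theta)=T(z)\cdot a(\theta)+a_0(\theta)$. The generalization error is
$$L(\eta,\theta)=\eta\cdot a(\theta)+a_0(\theta),\tag{2.1}$$
and the training error is $L(\hat\eta,\theta)$.

The exponential family describes the environment and not the machine. Two cases are of most interest:

- The input-output pair $z$ takes finitely many values. Then every loss has the above form, and the family consists of all positive distributions.
- The example $z\sim\mathcal N(\mu,I)$ is a vector of outputs at $N$ fixed inputs, $\mu$ is arbitrary, and $d=\frac12|z-f(\theta)|^2$.

Let the regularizer $r$ have a minimizer $\theta_0$, and put
$$\bar\theta(\alpha)=\operatorname*{argmin}_\theta\Big\{L(\hat\eta,\theta)+\frac\alpha n r(\theta)\Big\},\qquad\hat\theta=\bar\theta(0).\tag{2.2}$$
Minimizers are chosen measurably. We set $\bar\theta=\theta_0$ if $\alpha=\infty$ or no minimizer exists. A *rule* is any measurable, possibly randomized, function $\hat\alpha\in[0,\infty]$ of the data, so every form of cross validation is included. Its *gain* is
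$$\Gamma_n(\xi)=2n^2E_\xi\big[L(\eta,\hat\theta)-L(\eta,\bar\theta(\hat\alpha))\big].\tag{2.3}$$

We work on an open set $\Omega$ of environments with three properties.

**(A1)** $L(\eta,\cdot)$ has a minimizer $\theta^*(\xi)$, continuous in $\xi$. It is an interior point near which $a$, $a_0$, and $r$ are smooth, and the Hessian $Q$ of $L$ there is positive definite. For each $\varepsilon>0$, the excess error on $|\theta-\theta^*|\ge\varepsilon$ is bounded away from zero, locally uniformly in $\xi$.

**(A2)** The gradient of $r^*(\xi)=r(\theta^*(\xi))$ does not vanish.

**(A3)** The second moment of $\sup_\alpha|L(\eta,\bar\theta(\alpha))|$ is bounded in $n$, locally uniformly in $\xi$.

Condition A3 holds for bounded losses. It also holds in gaussian regression, where $|\hat\eta-f(\bar\theta)|\le|\hat\eta-f(\theta_0)|$.

**2.2 Gain of a Smooth Rule.** Define
$$X=\Sigma^{-1}\nabla_\xi r^*=\nabla_\eta r^*,\qquad D=\operatorname{div}_\xi X,\qquad\kappa=\nabla r(\theta^*)^\top Q^{-1}\nabla r(\theta^*)>0.\tag{2.4}$$
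The vector field $X$ is the natural gradient of the regularizer on the space of environments. We write $X\psi=X\cdot\nabla_\xi\psi$, and we let $\hat\xi$ be the environment with mean $\hat\eta$.

**Lemma 1.** *Let $\alpha:\Omega\to[0,\infty)$ be $C^1$, and let $\hat\alpha=\alpha(\hat\xi)$ whenever $\hat\xi\in\Omega$. Then, locally uniformly,*
$$\Gamma_n\to W[\alpha]=2D\alpha-\kappa\alpha^2+2X\alpha.\tag{2.5}$$

The proof is given in appendix A. For a constant strength, the last term vanishes. By the chain rule applied to $D=\operatorname{tr}(\Sigma\nabla^2_\eta r^*)$, the remaining quadratic is maximized at
$$\alpha_{\rm opt}=\frac D\kappa=\frac{2b\cdot\nabla r+\operatorname{tr}\{Q^{-1}GQ^{-1}\nabla\nabla r\}}{\nabla r^\top Q^{-1}\nabla r}.\tag{2.6}$$
Here $G$ is the covariance of $\nabla d(z,\theta^*)$, and $b^i=\frac12\operatorname{tr}(\Sigma\nabla_\eta^2\theta^{*i})$ is the bias coefficient of $\hat\theta$. Equation 2.18 of Park et al. (2004) has $b$ in place of $2b$. The factor 2 is needed for invariance under reparameterization.

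Suppose that $D>0$. A learner who is told $\alpha_{\rm opt}$ gains $D^2/\kappa$. The *plug-in rule* $\alpha_{\rm opt}(\hat\xi)$, which tuning by NIC aims to compute, gains
$$W[\alpha_{\rm opt}]=D^2/\kappa+2X(D/\kappa).\tag{2.7}$$
Section 4 shows that this can be negative.

**2.3 Attainable Gains.** Call a continuous function $W\ge0$ on $\Omega$ *attainable* if some sequence of rules satisfies
$$\liminf_{n\to\infty}\ \inf_{\xi\in C}\{\Gamma_n(\xi)-W(\xi)\}\ge0\quad\text{for every compact }C\subset\Omega.$$
To leading order, such rules do no harm in $\Omega$, and they help wherever $W>0$.

A *flow line* is a maximal solution $\xi_t$, $t_-<t<t_+$, of $\dot\xi=X(\xi)$ in $\Omega$. The flow multiplies volume by
$$A(t)=\exp\int_0^tD(\xi_{t'})\,dt'.$$
We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Theorem 1.** *A continuous $W\ge0$ is attainable if and only if, on every flow line,*
$$\int W(\xi_t)\,\varphi(t)^2A(t)\,dt\le4\int(\varphi'(t))_-^2\,\frac{A(t)}{\kappa(\xi_t)}\,dt\tag{2.8}$$
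*for all Lipschitz $\varphi\ge0$ with compact support in $(t_-,t_+)$.*

The proof is given in appendix B. For the flow line with $\xi_0=\xi$, define
$$R(\xi)=\int_0^{t_+}\frac{\kappa(\xi_t)}{A(t)}\,dt\in(0,\infty],\qquad\alpha^*=\frac1R,\qquad W^*=\frac\kappa{R^2}.\tag{2.9}$$

**Theorem 2.**

*(a) Some attainable $W$ is positive at $\xi$ if and only if $R$ is bounded near $\xi$.*

*(b) Every continuous $W$ with $0\le W\le W^*$ is attainable. If $R$ is finite and $C^1$, the rule $\alpha^*(\hat\xi)$ has limiting gain $W^*$.*

*(c) Let $W$ be attainable and $R(\xi_0)<\infty$. There is no $\varepsilon>0$ such that $W(\xi_t)\ge(1+\varepsilon)W^*(\xi_t)$ for all $t\ge0$. If also $\int_{t_-}^0\kappa/A\,dt=\infty$, then $W\ge W^*$ on the flow line implies $W=W^*$ on it.*

The proof is given in appendix C. The function $W^*$ is the one-dimensional form of the optimal Hardy weight of Devyver, Fraas, and Pinchover (2014).

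The reason for an integral can be seen in equation 2.5. A rule loses wherever its strength falls along the flow. A strength used in one environment must therefore be sustained in all the environments downstream, and $R$ measures the cost of doing so.

These results are asymptotic, and they say nothing at the boundary of $\Omega$, where the singularities and jumps of a neural network lie. We remove both restrictions in the next section.

## 3 Proposed Method

**3.1 The Strength in Closed Form.** Fix the training inputs, and collect the observed outputs in a vector
$$y\sim\mathcal N(\mu,\sigma^2I_N),\qquad\mu\in\mathbb R^N\text{ arbitrary}.$$
For a fitted vector $\hat\mu$, the expected squared error on fresh outputs at these inputs is $|\hat\mu-\mu|^2+N\sigma^2$.

Let $K\ne\{0\}$ be the closure of the set of output vectors $f(\theta)$ of the network. If the output layer is linear, $K$ is a cone: it is invariant under multiplication by nonnegative numbers. We assume nothing else about it.

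We use the regularizer $r=\frac12|f(\theta)|^2$. Let $J=\partial f/\partial\theta$, and let $F=J^\top J$ be the Fisher information for unit noise. If $\theta=(v,w)$ with output weights $v$, then $\nabla r=F\binom v0$. In natural gradient learning, this regularizer is therefore a plain decay of the output weights.

Let $M$ be the set of unit vectors in $K$, and put
$$h(y)=\max_{u\in M}\,y\cdot u.\tag{3.1}$$
This function is convex. For almost every $y$, the maximizer $u(y)=\nabla h(y)$ is unique, and $h$ has a Hessian $B(y)\succeq0$ in the sense recalled in appendix D. The least-squares fit over $K$ is $\hat\mu=h_+u$, and the minimizer of $|y-f|^2+\alpha|f|^2$ over $K$ is $\hat\mu/(1+\alpha)$.

The key observation is that moving the data in the fitted direction never causes a jump. If $u$ is a maximizer at $y$, then $(y+tu)\cdot u'<y\cdot u+t$ for every other $u'\in M$ and every $t>0$. Hence
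$$u(y+tu)=u,\qquad h(y+tu)=h(y)+t.\tag{3.2}$$
In particular, $Bu=0$. Where $h>0$, the sensitivity of the fit is
$$S=\partial\hat\mu/\partial y=uu^\top+hB.$$

Now apply section 2 to $n$ replications with unit noise, taking for $\Omega$ a regular set that contains these half-lines. Then $r^*=h^2/2$, $X=\hat\mu(\mu)$, and $\kappa=h^2$. By equation 3.2, the flow and its Jacobian determinant are
$$\mu_t=\mu+(e^t-1)\hat\mu(\mu),\qquad A(t)=\det\{I+(e^t-1)S\},\tag{3.3}$$
and $\kappa(\mu_t)=e^{2t}h^2$. Equation 2.9 gives $\alpha^*=\delta/|\hat\mu|^2$ and $W^*=\delta^2/|\hat\mu|^2$, where
$$\delta=\left\{\int_0^\infty\frac{1+\tau}{\det(I+\tau S)}\,d\tau\right\}^{-1}.\tag{3.4}$$
Note that $\delta>0$ exactly when $\operatorname{rank}S\ge3$.

Suppose that the minimizer varies smoothly with $y$ and that the Hessian $Q$ of $\frac12|y-f(\theta)|^2$ is invertible. Then $S=JQ^{-1}J^\top$, and
$$\det(I+\tau S)=\det(I+\tau Q^{-1}F).$$
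NIC counts parameters by the trace of $Q^{-1}F$. Our count $\delta$ needs the eigenvalues of the same matrix and one scalar integral.

Given a working value $\sigma_0^2>0$ of the noise variance, we propose the regularized fit
$$\bar\mu=\Big(1-\frac{\sigma_0^2\,\delta(y)}{|\hat\mu|^2}\Big)_+\hat\mu,\tag{3.5}$$
with $\bar\mu=0$ if $\hat\mu=0$. For a linear model with $m\ge3$ parameters, $\delta=m-2$, and this is the positive-part James–Stein estimator.

**3.2 Exact Guarantee.** The following inequality takes the place of Stein's identity.

**Lemma 2.** *Let $M$ be any nonempty compact set of unit vectors, and define $h$, $u$, and $B$ by equation 3.1. Let $c\ge0$ be a Borel function of at most linear growth such that, for almost every $y$, $c(y+tu(y))\ge c(y)$ for all $t\ge0$. Put*
$$\rho(y)=\int_0^\infty\frac{dt}{\det(I+tB(y))},\qquad s=\min\{c,\ \sigma_0^2/\rho\}.$$
*Then, for every $\mu$,*
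$$E[s\,u\cdot(y-\mu)]\ge\frac{\sigma^2}{\sigma_0^2}E[s^2].\tag{3.6}$$

**Theorem 3.** *For every $N$, every closed cone $K\subset\mathbb R^N$, and every $\mu\in\mathbb R^N$,*
$$E|\hat\mu-\mu|^2-E|\bar\mu-\mu|^2\ \ge\ \Big(\frac{2\sigma^2}{\sigma_0^2}-1\Big)E|\hat\mu-\bar\mu|^2.\tag{3.7}$$
*If $\sigma_0^2<2\sigma^2$ and $\operatorname{rank}S\ge3$ on a set of positive measure, the improvement is strict for every $\mu$.*

The proofs are given in appendixes D and E. The rank condition holds if $K$ is a smooth manifold of dimension at least three near just one of its nonzero points, since the nearest-point map is a submersion there. The target itself may be singular, or lie outside the model, or have several best approximations. The noise variance may be underestimated by any factor or overestimated by any factor below two.

The next results describe the size of the gain.

**Lemma 3.** *At almost every $y$ with $\hat\mu\ne0$,*
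$$\operatorname{tr}S-2\|S\|\le\delta\le\operatorname{tr}S-1,$$
*where $\|S\|$ is the largest eigenvalue. If $\hat\mu$ lies in a $k$-dimensional linear subspace contained in $K$, then $\delta\ge k-2$.*

**Corollary 1.** *Consider a three-layer perceptron with $H\ge3$ hidden units and any activation function. Suppose that the possible responses of a hidden unit to the training inputs span a space of dimension at least $H$. With $\sigma_0=\sigma$, for every $\mu$,*
$$E|\hat\mu-\mu|^2-E|\bar\mu-\mu|^2\ge\frac{\sigma^4(H-2)^2}{16(|\mu|^2+N\sigma^2)}.$$

Thus, for a bounded target and a width proportional to $N$, the gain per example does not vanish as $N$ grows.

**Corollary 2.** *Let $\sigma_0=\sigma$, and let $K$ be a smooth manifold of dimension at least three near some nonzero point. For no $\varepsilon>0$ is there a rule $\hat\alpha$ such that $\hat\mu/(1+\hat\alpha)$ improves on $\hat\mu$ by at least $(1+\varepsilon)E|\hat\mu-\bar\mu|^2$ for every $\mu$.*

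The bound in theorem 3 is therefore sharp for each such network, and among all rules. These three results are proved in appendix F.

## 4 Examples

**4.1 Linear Models.** Consider gaussian linear regression with unit noise and weight decay $r=\frac12|\theta|^2$. Let $\lambda_i>0$ be the eigenvalues of $F$, and let $\theta_i$ be the coordinates of $\theta^*\ne0$ in its eigenbasis. The flow is $\dot\theta_i=\theta_i/\lambda_i$, with $D=\operatorname{tr}F^{-1}$ and $\kappa=\sum_i\theta_i^2/\lambda_i$. If $\lambda_{\min}\operatorname{tr}F^{-1}>2$, equation 2.9 gives
$$\frac1{\alpha^*}=\sum_i\frac{\theta_i^2}{\lambda_i\operatorname{tr}F^{-1}-2}.\tag{4.1}$$
Otherwise, $R=\infty$ on a dense set, and only $W=0$ is attainable. An eigenvalue condition of the type found by Bock (1975) is thus necessary for every rule, at this order.

For $F=I$, we recover the classical values. Knowing $\alpha_{\rm opt}$ gains $m^2/|\theta|^2$, the plug-in rule gains $m(m-4)/|\theta|^2$, and $W^*=(m-2)_+^2/|\theta|^2$. By theorem 2, the first gain is not attainable for any $m$. The optimality asserted in corollary 3 of Park et al. (2004) therefore cannot be restored by changing the criterion.

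If instead $r=\sum_i|\theta_i|$, with $F=I$ and all $\theta_i\ne0$, then $D=0$, $\kappa=m$, and $R=\infty$. Again only $W=0$ is attainable.

**4.2 Failure of the Trace in Nonlinear Networks.** For the regularizer of section 3, $\alpha_{\rm opt}=\operatorname{tr}S/h^2$. Differentiating $\hat\mu(\mu_t)=e^t\hat\mu(\mu)$ with respect to $\mu$ gives
$$S(\mu_t)=e^tS\{I+(e^t-1)S\}^{-1},$$
so $XS=S-S^2$. Equation 2.7 becomes
$$W[\alpha_{\rm opt}]=\frac{(\operatorname{tr}S)^2-2\operatorname{tr}S-2\operatorname{tr}(S^2)}{h^2}.\tag{4.2}$$
This is negative whenever $\|S\|\ge\operatorname{tr}S/\sqrt2$, regardless of the number of parameters.

Such environments exist. A three-layer linear network with $H$ hidden units and whitened inputs fits a matrix of rank $H$. If the target matrix has singular values $\mu_1>\mu_2>\cdots$, then $S$ has the eigenvalue $\mu_H/(\mu_H-\mu_{H+1})$. As this gap closes, that eigenvalue diverges and the others stay bounded. The plug-in rule then does harm, whereas theorem 3 continues to hold.

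**4.3 Ordinary Weight Decay in Three-Layer Linear Networks.** Lemma 2 also applies to the usual weight decay in this singular model. With whitened inputs, the data reduce to a $q\times p$ matrix $Y$ with arbitrary mean and independent gaussian errors of variance $\sigma^2$. Take $H\le q\le p$, and let $y_1>\dots>y_q$ be the singular values of $Y$. The minimizer of
$$|Y-W_2W_1|^2+\alpha(|W_1|^2+|W_2|^2),$$
in Frobenius norm, keeps the $H$ leading components and replaces each $y_i$ by $(y_i-\alpha)_+$. Define the polynomial
$$\Lambda(\tau)=\prod_{i\le H}\Big(1+\frac\tau{y_i}\Big)^{p-q}\prod_{i<j\le H}\Big(1+\frac{2\tau}{y_i+y_j}\Big)\prod_{i\le H<j}\frac{(y_i+\tau)^2-y_j^2}{y_i^2-y_j^2}.$$

**Corollary 3.** *The weight decay strength*
$$\hat\alpha=\min\Big\{y_H,\ \frac{\sigma^2}{H\int_0^\infty d\tau/\Lambda(\tau)}\Big\}$$
*lowers the expected squared error by at least $H\,E[\hat\alpha^2]$ for every target matrix. This is positive whenever $\Lambda$ has degree at least two.*

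The proof is given in appendix F.

## 5 Conclusion and Discussion

Estimating the best fixed strength accurately does not ensure better generalization. In regular problems, the gains that tuning can guarantee are exactly the weights in inequality 2.8, and the integral $R$ decides whether any exist. For a penalty on the network output, this integral gives a rule that improves on least squares at every sample size, across singularities and jumps.

The two parts have different scopes. Section 2 allows general losses and regularizers, and random inputs on a finite sample space, but it is asymptotic. Theorem 3 is exact, but it concerns gaussian noise, prediction at the training inputs, and the global minimum of the training error. Global optimality is what supplies the convexity of $h$ and equation 3.2. Whether a similar guarantee holds for the local minima reached by gradient learning, or exactly for new inputs, remains open.

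## Appendix A. Proof of Lemma 1

Fix a compact $C\subset\Omega$ and a compact neighborhood $C'\subset\Omega$ of it. For small $\varepsilon_1>0$, let $\mathcal E$ be the event that $\hat\xi$ exists and $|\hat\xi-\xi|\le\varepsilon_1$. Its complement has exponentially small probability, uniformly in $\xi\in C$. By A3 and the Cauchy–Schwarz inequality, the complement contributes $o(1)$ to the gain of any rule.

Let $\xi\in C'$ and $0\le t\le t_0$. Any $\theta$ that is at least as good as $\theta^*$ for $L+tr$ has excess error at most $t\{r^*-r(\theta_0)\}$. For small $t_0$, A1 confines it to a ball on which $L+tr$ is strictly convex. The implicit function theorem then gives a unique, smooth global minimizer
$$\theta(\xi,t)=\theta^*-tQ^{-1}\nabla r+O(t^2).$$
Since $\partial\theta^*/\partial\eta=-Q^{-1}(\partial a/\partial\theta)^\top$, we have $X=-(\partial a/\partial\theta)Q^{-1}\nabla r$. Hence, uniformly on $C'$,
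$$\begin{aligned}\Delta(\xi,t)&:=L(\eta,\theta(\xi,t))-L(\eta,\theta^*)=\tfrac12\kappa t^2+O(t^3),\\ g(\xi,t)&:=a(\theta(\xi,t))-a(\theta^*)=tX+O(t^2),\\ r(\theta(\xi,t))&=r^*-\kappa t+O(t^2).\end{aligned}\tag{A.1}$$
Because $L$ is affine in $\eta$, whenever $\hat\xi\in C'$ and $t=\hat\alpha/n\le t_0$,
$$L(\eta,\hat\theta)-L(\eta,\bar\theta)=-\Delta(\hat\xi,t)+(\hat\eta-\eta)\cdot g(\hat\xi,t).\tag{A.2}$$

For the smooth rule, the right side on $\mathcal E$ is
$$-\frac{(\kappa\alpha^2)(\hat\xi)}{2n^2}+\frac{(\hat\eta-\eta)\cdot(\alpha X)(\hat\xi)}n+O(n^{-3}+n^{-2}|\hat\eta-\eta|).$$
We expand
$$(\alpha X)(\hat\xi)=(\alpha X)(\xi)+\partial_\xi(\alpha X)\,\Sigma^{-1}(\hat\eta-\eta)+o(|\hat\eta-\eta|).$$
The vector $\hat\eta-\eta$ has mean zero, covariance $\Sigma/n$, and fourth moment $O(n^{-2})$. Thus $\Gamma_n\to2\operatorname{div}(\alpha X)-\kappa\alpha^2$ uniformly on $C$, which is equation 2.5. ∎

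## Appendix B. Proof of Theorem 1

**Necessity.** We adapt the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Let $\psi\ge0$ be Lipschitz with compact support $C\subset\Omega$, and fix $\varepsilon\in(0,1)$. Choose $t_0$, and then $\varepsilon_1$, so small that on $\mathcal E$, for $\xi\in C$ and $t\le t_0$,
$$\Delta(\hat\xi,t)\ge\tfrac12(1-\varepsilon)\kappa(\xi)t^2,\qquad|g(\hat\xi,t)-tX(\xi)|\le\varepsilon t.\tag{B.1}$$

We first discard large strengths. The value $r(\bar\theta(\alpha))$ for $\alpha>nt_0$ is at most its value at $nt_0$, as follows by comparing the two minimization problems. By equation A.1, after decreasing $\varepsilon_1$, it is below $r^*(\xi)$ by a fixed amount on $\mathcal E$. So $\bar\theta(\alpha)$ is a fixed distance from $\theta^*$, and by A1 its excess error exceeds a fixed positive number. For small $\varepsilon_1$, this is more than the excess error of $\hat\theta$.

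We may therefore replace $\hat\alpha$ by zero unless $\hat\xi\in C'$ and $\hat\alpha\le nt_0$. This lowers the gain on $C$ by at most $o(1)$. For the modified rule, put $t=\hat\alpha/n$, $\Delta=\Delta(\hat\xi,t)$, and $g=g(\hat\xi,t)$, with $\Delta$ and $g$ zero when $t=0$.

The statistic $g$ is bounded and does not depend on $\xi$. Differentiating the likelihood gives
$$\operatorname{div}_\xi E_\xi[g]=nE_\xi[(\hat\eta-\eta)\cdot g].$$
By equation A.2 and integration by parts, the gain of the original rule satisfies
$$\int\psi^2\Gamma_n\,d\xi\le\int E_\xi\big[-2n^2\psi^2\Delta-4n\psi\nabla\psi\cdot g\big]\,d\xi+o(1).$$
Put $\beta=nt\psi\ge0$ and $\ell=(X\psi)_-+\varepsilon|\nabla\psi|$. On $\mathcal E$, equation B.1 bounds the bracket by
$$-(1-\varepsilon)\kappa\beta^2+4\beta\ell\le\frac{4\ell^2}{(1-\varepsilon)\kappa}.$$
The complement of $\mathcal E$ is negligible. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain, for attainable $W$,
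$$\int W\psi^2\,d\xi\le4\int\frac{(X\psi)_-^2}\kappa\,d\xi.\tag{B.2}$$

Since $Xr^*=X^\top\Sigma X>0$, a flow line does not meet itself. Any compact segment of it has a tube with coordinates $(t,w)$ in which $X=\partial_t$ and the segment is $w=0$. By Liouville's formula, the volume element at $w=0$ is proportional to $A(t)$. Take $\psi=\varphi(t)\chi(w)$ in equation B.2, and let $\chi^2$ tend to a point mass at zero. This gives inequality 2.8.

**Sufficiency.** Fix a compact $C\subset\Omega$ and $\varepsilon\in(0,1)$. On $C$, $r^*$ is bounded and $Xr^*$ is bounded away from zero. Each point of $C$ therefore lies on a flow segment $[t_1,t_2]$ with both ends outside $C$. On this segment, solve
$$(A\varphi'/\kappa)'=-\tfrac14(1-\varepsilon)WA\varphi,\qquad\varphi(t_1)=1,\quad\varphi'(t_1)=0.$$

Suppose that $\varphi$ has a first zero $t_3\le t_2$. Then $\varphi$ is nonincreasing on $[t_1,t_3]$. Extend it by zero after $t_3$ and by an increasing ramp just before $t_1$. Integration by parts and inequality 2.8 give
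$$4\int_{t_1}^{t_3}\varphi'^2\frac A\kappa\,dt=(1-\varepsilon)\int_{t_1}^{t_3}W\varphi^2A\,dt\le4(1-\varepsilon)\int_{t_1}^{t_3}\varphi'^2\frac A\kappa\,dt.$$
This forces $\varphi'=0$ on $[t_1,t_3]$, a contradiction.

So $\varphi>0$ on the segment, and $\alpha=-2\varphi'/(\kappa\varphi)$ is nonnegative and $C^1$. Substitution gives $W[\alpha]=(1-\varepsilon)W$ there. Extend $\alpha$, independently of $w$, to a thin tube whose end caps miss $C$ and on which $W[\alpha]\ge(1-\varepsilon)W-\varepsilon$.

On each tube, take a smooth nonnegative bump function of $w$, positive at zero, and extend it by zero outside the tube. Near $C$, it is smooth and constant along the flow. Finitely many such functions have a positive sum on $C$. Normalizing them gives a partition of unity $\chi_j$ near $C$ with $X\chi_j=0$. If $\alpha_j$ denotes the strength on the $j$th tube, concavity gives
$$W\Big[\sum_j\chi_j\alpha_j\Big]\ge\sum_j\chi_jW[\alpha_j]\ge(1-\varepsilon)W-\varepsilon\quad\text{on }C.$$
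Extend this function to $\Omega$ with a cutoff, and apply lemma 1. Finally, let $C$ exhaust $\Omega$ and let $\varepsilon\to0$, both sufficiently slowly as $n$ grows. The resulting rules attain $W$. ∎

## Appendix C. Proof of Theorem 2

On a flow line with $R=\infty$, we have $W^*=0$. On any other flow line, put $x(t)=\int_t^{t_+}\kappa/A\,dt'$. Then $R(\xi_t)=A(t)x(t)$, and inequality 2.8 becomes
$$\int\frac W{W^*}\frac{\varphi^2}{x^2}\,dx\le4\int(\partial_x\varphi)_+^2\,dx.\tag{C.1}$$

*Part b.* We have $\varphi(x)\le\int_0^x(\partial_x\varphi)_+$. Hardy's inequality,
$$\int_0^\infty\Big(\frac1x\int_0^xk\Big)^2dx\le4\int_0^\infty k^2\,dx\qquad(k\ge0),$$
therefore proves inequality C.1 when $W\le W^*$. If $R$ is finite and $C^1$, then $XR=DR-\kappa$. Hence $X\alpha^*=\kappa\alpha^{*2}-D\alpha^*$, and $W[\alpha^*]=W^*$.

*Part a.* If $R$ is bounded near $\xi$, a small bump function at $\xi$ lies below $W^*$, and part b applies.

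Conversely, let $W(\xi)>0$ and fix a small $\varepsilon>0$. Take any $0<Z<\int_\varepsilon^{t_+}\kappa/A\,dt$. In inequality 2.8, use an increasing ramp before time zero, $\varphi=1$ on $[0,\varepsilon]$, and
$$\varphi(t)=\Big(1-Z^{-1}\int_\varepsilon^t\kappa/A\,dt'\Big)_+$$
afterward. This gives $Z\le4/\int_0^\varepsilon WA\,dt$. The bound is uniform over starting points near $\xi$, so $R$ is bounded there.

*Part c.* Put $\varphi=\sqrt x\,\chi(\log x)$ with $\chi\ge0$. Dropping the positive part in inequality C.1, and using $\int\chi\chi'=0$, gives
$$\int\Big(\frac W{W^*}-1\Big)\chi^2\,d(\log x)\le4\int\chi'^2\,d(\log x).$$
The times $t\ge0$ correspond to a half-line of values of $\log x$. Wide bump functions on it make $\int\chi'^2/\int\chi^2$ arbitrarily small, which proves the first assertion. Under the additional condition, $\log x$ ranges over all of $\mathbb R$. We can then take $\chi=1$ on any given compact interval with $\int\chi'^2$ arbitrarily small, which proves the second. ∎

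## Appendix D. Proof of Lemma 2

We use two standard results.

- *Alexandrov's theorem* (Villani, 2009, theorem 14.25). For a finite convex function $h$ on $\mathbb R^N$, there is a Borel set $\mathcal D$ of full measure with the following property. At each $y\in\mathcal D$, some symmetric $B(y)\succeq0$ satisfies $\partial h(y+w)\subset\nabla h(y)+B(y)w+o(|w|)$, and $h$ has the corresponding second-order expansion.
- *The area formula* (Evans & Gariepy, 2015, section 3.3). If $P:\mathbb R^N\to\mathbb R^N$ is Lipschitz and injective on a Borel set $Z$, then $\int_Zk\,|\det P'|\,dz=\int_{P(Z)}k\circ(P|_Z)^{-1}\,dy$ for measurable $k\ge0$.

Hansen and Sokol (2014) applied the first result to least-squares fits. Our argument transports the gaussian measure along the half-lines of equation 3.2, so it never differentiates $s$ across them. Write $V_t(y)=\det(I+tB(y))$.

**Step 1: Change of variables.** Fix $t>0$. The proximal map $P=(I+t\,\partial h)^{-1}$ is defined everywhere and is 1-Lipschitz. It maps $Z=P^{-1}(\mathcal D)$ bijectively onto $\mathcal D$, with inverse $y\mapsto y+tu(y)$.

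Let $y\in\mathcal D$, $z=y+tu(y)$, and $y'=P(z+w)$. Then $|y'-y|\le|w|$ and $(z+w-y')/t\in\partial h(y')$. Alexandrov's expansion gives
$$w=(I+tB(y))(y'-y)+o(|w|).$$
So $P'(z)=(I+tB(y))^{-1}$. By the area formula, for $k\ge0$,
$$\int k(y+tu(y))\,V_t(y)\,dy=\int_Zk\,dz\le\int k\,dz.\tag{D.1}$$

**Step 2: The Hessian along a half-line.** By equation 3.2, $u(z)=(z-Pz)/t$ on $Z$. At a density point of $Z$ that belongs to $\mathcal D$, the two sides have the same derivative. Hence
$$B(y+tu(y))=B(y)(I+tB(y))^{-1}.\tag{D.2}$$
The exceptional points $z$ form a null set, and so does their image under the Lipschitz map $P$. Equation D.2 thus holds for almost every $y$. It implies $V_{t'}(y+tu)=V_{t+t'}(y)/V_t(y)$ for all $t'\ge0$. Since $c$ does not decrease along the half-line,
$$s(y+tu)\,V_t(y)\ge\omega_t(y):=\min\Big\{c(y)V_t(y),\ \frac{\sigma_0^2}{\int_t^\infty dt'/V_{t'}(y)}\Big\}.\tag{D.3}$$

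**Step 3: Growth of $\omega_t$.** The function $\omega_t$ is nondecreasing in $t$, and $\omega_0=s$. We claim that
$$\liminf_{t\downarrow0}\frac{\omega_t-s}t\ge\frac{s^2}{\sigma_0^2}.\tag{D.4}$$
This is trivial if $\rho=\infty$. Otherwise, the second entry of the minimum has derivative $\sigma_0^2/\rho^2\ge s^2/\sigma_0^2$ at zero.

The first entry matters only if $c\le\sigma_0^2/\rho$, in which case $s=c$. Since $V_t\le e^{t\operatorname{tr}B}$, we have $1/\rho\le\operatorname{tr}B$. The derivative of the first entry is then $c\operatorname{tr}B\ge c^2/\sigma_0^2$. This proves the claim.

**Step 4: Gaussian integration.** Let $\phi$ be the density of $y$, and put
$$e_t=\frac{\phi(y+tu)}{\phi(y)}=\exp\Big\{-\frac{t\,u\cdot(y-\mu)+t^2/2}{\sigma^2}\Big\}.$$
Inequality D.1 with $k=s\phi$, together with inequality D.3, gives $E[\omega_te_t]\le E[s]$. All moments of $s$ are finite because $s\le c$. Using $1-e^{-x}\le x$, we obtain
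$$E\Big[\frac{\omega_t-s}t\,e_t\Big]\le\frac{E[s(1-e_t)]}t\le\frac{E[s\,u\cdot(y-\mu)]+tE[s]/2}{\sigma^2}.$$
The integrand on the left is nonnegative. Let $t\downarrow0$ along a sequence. Fatou's lemma and inequality D.4 give inequality 3.6. ∎

## Appendix E. Proof of Theorem 3

Apply lemma 2 with $c=h_+$, which is permitted by equation 3.2. Where $h>0$, the identity $Bu=0$ gives
$$\det(I+\tau S)=(1+\tau)\det(I+\tau hB).$$
Hence $\rho=h/\delta$, $s=\min\{h,\sigma_0^2\delta/h\}$, and $\bar\mu=\hat\mu-su$. Where $h\le0$, both fits and $s$ vanish.

Whenever $s>0$, we have $u\cdot\hat\mu=h=u\cdot y$. Therefore
$$|\hat\mu-\mu|^2-|\bar\mu-\mu|^2=2s\,u\cdot(y-\mu)-s^2.\tag{E.1}$$
Taking expectations and using lemma 2 proves inequality 3.7, since $s=|\hat\mu-\bar\mu|$. Under the rank condition, $s>0$ on a set of positive Lebesgue measure. This set has positive probability for every $\mu$. ∎

## Appendix F. Proofs of Lemma 3 and the Corollaries

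**Lemma 3.** Let $1,\lambda_2,\dots,\lambda_N$ be the eigenvalues of $S$, the first belonging to $u$. Then
$$\frac1\delta=\int_0^\infty\prod_{i\ge2}(1+\tau\lambda_i)^{-1}\,d\tau.$$
With $\ell=\|S\|\ge1$, concavity of the logarithm gives
$$(1+\tau\ell)^{\lambda_i/\ell}\le1+\tau\lambda_i\le e^{\tau\lambda_i}.$$
Integration yields $\operatorname{tr}S-1-\ell\le\delta\le\operatorname{tr}S-1$.

Now let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace of $K$ containing $\hat\mu(y)$. Then $h(y')^2\ge|\Pi y'|^2$ near $y$, with equality at $y$. Comparing second-order expansions gives $S\succeq\Pi$. So $\det(I+\tau S)\ge(1+\tau)^k$, and $\delta\ge k-2$. ∎

**Corollary 1.** Every network output lies in the span of $H$ linearly independent hidden responses, obtained by completing a basis if necessary. This span is contained in $K$. By compactness of the Grassmann manifold, every point of the closure $K$ also lies in an $H$-dimensional subspace of $K$. Thus $\delta\ge H-2$.

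Fix one such subspace, with projection $\Pi$, so that $|\Pi y|\le h\le|y|$. The variable $|\Pi y|^2/\sigma^2$ is stochastically at least $\chi^2_H$, whose median exceeds $H-2/3$ (Chen & Rubin, 1986). With Markov's inequality, it follows that
$$\sigma^2(H-2)\le h^2\le4(|\mu|^2+N\sigma^2)$$
with probability at least $1/4$. On this event, $s\ge\sigma^2(H-2)/h$. Theorem 3 gives the result. ∎

**Corollary 2.** Scale so that $\sigma=1$. Since $K$ is a cone, it is smooth along the whole open ray through the given point. Parameterize a conical piece of $K$ around this ray by its projection onto the tangent space, and adjoin the origin.

Let $\Omega$ consist of the points $f+\nu$, where $f$ lies in a narrower open conical piece, $\nu$ is normal to $K$ at $f$, and $|\nu|<c_1|f|$. For small $c_1$, the point $f$ is the unique, nondegenerate nearest point of $K$. Conditions A1 to A3 hold, and $\Omega$ is invariant under the forward flow in equation 3.3. So $W^*=\delta^2/h^2$ is continuous and positive on $\Omega$.

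Suppose that the stated rule exists. Given $n$ replications with mean $\hat\eta$, apply it to
$$y=\sqrt n\,\hat\eta\sim\mathcal N(\sqrt n\,\mu,I),$$
and use the strength $n\hat\alpha(y)$ in equation 2.2. The fits over $K$ and over the conical piece agree except with exponentially small probability. By homogeneity,
$$\Gamma_n(\mu)\ge(1+\varepsilon)\,nE[s(y)^2]-o(1),$$
locally uniformly on $\Omega$. For $\hat\eta$ near $\mu$ and large $n$, we have $ns(y)^2=W^*(\hat\eta)$. Hence $(1+\varepsilon)W^*$ is attainable, contrary to theorem 2c. ∎

**Corollary 3.** Let $M$ consist of the matrices $UV^\top/\sqrt H$, where $U$ and $V$ have $H$ orthonormal columns. By von Neumann's trace inequality, the maximizer $u(Y)$ is formed from the $H$ leading singular vectors.

The map $Y\mapsto Y+tu(Y)$ adds $t/\sqrt H$ to the $H$ leading singular values and keeps the singular vectors. In singular value coordinates, Lebesgue measure has density proportional to $\prod_iy_i^{p-q}\prod_{i<j}(y_i^2-y_j^2)$. The Jacobian determinant of the map is therefore
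$$\det(I+tB)=\Lambda(t/\sqrt H).$$

Apply lemma 2 with $c=\sqrt H\,y_H$ and $\sigma_0=\sigma$. Then $s=\sqrt H\,\hat\alpha$. Since $\hat\alpha\le y_H$, the regularized fit is $\hat\mu-su$, where $\hat\mu$ is the rank-$H$ truncation of $Y$. Also $u\cdot\hat\mu=u\cdot Y$. Equation E.1 holds, and the gain is at least $E[s^2]=H\,E[\hat\alpha^2]$. ∎
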